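\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Exact Affine Obstruction to Reach Control, with Polynomial-Time Synthesis for Few Exit Facets or Small Rank Defect}
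\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the Reach Control Problem (RCP) on a simplex is solvable by affine feedback, with inputs that are unconstrained or confined to a polyhedron. Unsolvability is shown to be equivalent to a homological obstruction carried by the faces of the simplex. For rational data and one exit facet, or any fixed number of exit facets, solvability can be decided and a feedback computed in polynomial time, with no assumption on the dimension, the number of inputs or the set of possible equilibria. The same holds for arbitrarily many exit facets when a certain rank defect is bounded. In particular, for controllable systems with strictly solvable invariance conditions, the problem reduces to one trial feedback and a cone condition. When neither quantity is bounded, the problem is NP-complete.
\end{abstract}

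\section{Introduction}

The Reach Control Problem (RCP) asks for a feedback that takes every state of an affine system out of a simplex through prescribed facets. It goes back to Habets and van Schuppen \cite{HvS04}. In the form given in \cite{HCvS06,RB06}, it is the local step in the design of piecewise affine controllers on a triangulated state space. Whether a given affine feedback solves the RCP is easy to check. Whether a given system admits such a feedback is the open question that motivates the work of Ornik and Broucke \cite{OB15}, and it is the subject of this paper.

Let $\cS=\co\{v_0,\ldots,v_n\}\subseteq\RR^n$ be a full-dimensional simplex. Write $\cF_j$ for the facet opposite to $v_j$ and $h_j$ for an outward normal to it. A set $E\subseteq\{0,\ldots,n\}$ with $0\in E$ indexes the \emph{exit facets}, and its complement $R$ indexes the \emph{restricted facets}. We put $k=|E|$. The system is
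\begin{equation}
\label{syst}
\dot x=Ax+Bu+a,\qquad u\in\cU,
\end{equation}
where $\cU\subseteq\RR^m$ is a polyhedron given by linear inequalities. The setting of \cite{OB15} is $k=1$, $\cU=\RR^m$. Closed-loop trajectories are denoted by $\phi_u(t,x_0)$.

\begin{problem}
\label{prob}
Is there an affine feedback $u(x)=Kx+g$ with $u(\cS)\subseteq\cU$ such that every $x_0\in\cS$ admits $T\geq0$ and $\varepsilon>0$ with
\begin{enumerate}[(i)]
\item $\phi_u(t,x_0)\in\cS$ for $0\leq t\leq T$,
\item $\phi_u(T,x_0)\in\cF_j$ for some $j\in E$,
\item $\phi_u(t,x_0)\notin\cS$ for $T<t<T+\varepsilon$?
\end{enumerate}
\end{problem}

The directions, inputs and velocities allowed at the vertex $v_i$ are
\begin{align*}
\cC(v_i)&=\{y\in\RR^n \mid h_j\cdot y\leq0\text{ for }j\in R\setminus\{i\}\},\\
\cW_i&=\{u\in\cU\mid Av_i+Bu+a\in\cC(v_i)\},\\
\cY_i&=Av_i+a+B\cW_i.
\end{align*}
The requirements $u(v_i)\in\cW_i$ are the \emph{invariance conditions}, and an affine feedback meeting them is \emph{admissible}. They are necessary and can be tested by linear programming, so we assume throughout that every $\cW_i$ is nonempty. We define the \emph{rank defect} by
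\[
\nu=n-\max\{\rank[\,y_0\ \cdots\ y_n\,]\mid y_i\in\cY_i\}.
\]
For instance, $\nu=0$ as soon as $A+BK$ is invertible for one admissible feedback. Statements about running time refer to rational data of total binary length $L$. The dimensions $n$ and $m$ are part of the input.

\begin{theorem}
\label{main}
\begin{enumerate}[(a)]
\item Problem \ref{prob} can be decided, and a feedback computed when one exists, in time $L^{O(1+\min\{k,\nu\})}$. In particular, this takes polynomial time for all systems with one exit facet.
\item Without a bound on $k$ or $\nu$, Problem \ref{prob} is NP-complete, even when $\cU=\RR^m$ and every $\cW_i$ has nonempty interior.
\end{enumerate}
\end{theorem}

Part (a) rests on a necessary and sufficient condition valid for all $k$ and $\nu$ (Theorem \ref{obs}). The answer is explicit in the two basic cases: a graph condition for $k=1$ (Corollary \ref{one}), and a condition on the facets of one face of $\cS$ for $\nu=0$ (Corollaries \ref{zero} and \ref{conecond}).

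The necessary and sufficient conditions of \cite{HCvS06,RB06}, recalled in Lemma \ref{flow}, are bilinear in the unknowns. Much later work concerns the set of possible equilibria $\cO_\cS=\cS\cap\cO$, where $\cO=\{x\mid Ax+a\in\cB\}$ and $\cB=\operatorname{Im}B$. The case where $\cO_\cS$ is a face of $\cS$ is treated in \cite{Bro10,BG14}. Without that assumption, \cite{OB15,MOB16} study an affine obstruction on $\cO_\cS$, and \cite{OB17a} studies its continuous analogue. These give necessary conditions for solvability. Remark \ref{example} exhibits an unsolvable instance that they do not detect.

Several ideas used below have earlier sources. Dual cones are used for the affine obstruction in \cite{MOB16}. The proof of Theorem \ref{obs} is a variant of the nerve argument \cite{Bjo95}, and it plays the role that Sperner's lemma has in \cite{Bro10,OB15}. The case $\nu=0$ is closely related to the recognition of $S$-systems \cite{KHL93}, which are families of cones all of whose selections form a simplex around the origin. The translation of the RCP into $Z$-matrices and graphs is due to \cite{OB17b}, where solvability conditions are given in those terms. Efficient optimization of a Perron root over independently chosen columns appears in \cite{BN09}. To our knowledge, neither Theorem \ref{main} nor Theorem \ref{obs} has appeared before.

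Section \ref{prel} restates Problem \ref{prob} as a selection problem for polyhedra. Section \ref{sec:obs} identifies the obstruction to such a selection. Section \ref{cases} proves Theorem \ref{main} case by case.

\section{Preliminaries}
\label{prel}

An affine feedback is determined by its values at the vertices, and these can be assigned independently. We use the following known result.

\begin{lemma}[\cite{HCvS06,RB06}]
\label{flow}
An affine feedback with vertex velocities $y_i=Av_i+Bu(v_i)+a$ solves Problem \ref{prob} if and only if it is admissible and has no closed-loop equilibrium in $\cS$, that is, $0\notin\co\{y_0,\ldots,y_n\}$.
\end{lemma}

By separation, the last condition holds exactly when some \emph{flow vector} $\xi$ satisfies $\xi\cdot y_i>0$ for all $i$.

We will need the resulting selection problem for other sets as well. In this section and the next, $(\cY_i)_{i\in N}$ is any finite family of nonempty polyhedra in some $\RR^q$, presented as
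\[
\cY_i=a_i+B_i\cW_i,\qquad \cW_i=\{u\mid G_iu\leq g_i\}.
\]
A \emph{selection} on $I\subseteq N$ is a choice of $y_i\in\cY_i$ for $i\in I$. It is \emph{interior} if each $y_i$ lies in the relative interior $\ri\cY_i$. We call $I$
\begin{itemize}
\item \emph{blocked} if $0\in\co\{y_i\mid i\in I\}$ for every selection,
\item \emph{free} if $0\notin\co\{y_i\mid i\in I\}$ for every interior selection.
\end{itemize}
The empty set is free and is not blocked. Supersets of blocked sets are blocked, and subsets of free sets are free. By Lemma \ref{flow}, Problem \ref{prob} is solvable if and only if $\{0,\ldots,n\}$ is not blocked.

The selections whose convex hull avoids $0$ form a relatively open set. Hence a set that is not blocked has an interior selection of this kind. Also, in terms of the closed polyhedral cones
\[
\cK_i=\{\xi\in\RR^q\mid \xi\cdot y\leq0\text{ for all }y\in\cY_i\},
\]
the description by flow vectors gives
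\begin{equation}
\label{cover}
I\text{ is blocked}\iff\bigcup_{i\in I}\cK_i=\RR^q.
\end{equation}

We use standard facts on rational polyhedra \cite{Sch86}. Linear programs, affine hulls and relative interior points are computable in polynomial time. A polyhedron is generated by points and rays of polynomial size, and a feasible system of strict or weak linear inequalities has a solution of polynomial size. We fix one interior selection $\bar y$ on $N$.

To treat products $\lambda_iy_i$ linearly, let
\begin{equation}
\label{hom}
\widehat\cW_i=\{(\lambda_i,z_i)\mid\lambda_i\geq0,\ G_iz_i\leq\lambda_ig_i\},
\qquad w_i=\lambda_ia_i+B_iz_i.
\end{equation}
The relative interior of this cone consists of the points $(\lambda_i,\lambda_iu)$ with $\lambda_i>0$ and $u\in\ri\cW_i$. The corresponding vectors $w_i$ are exactly the vectors $\lambda_iy_i$ with $\lambda_i>0$ and $y_i\in\ri\cY_i$.

\begin{lemma}
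\label{freetest}
Whether a set $I$ is free can be decided in polynomial time.
\end{lemma}

\begin{proof}
Consider the polyhedral cone
\[
P=\Big\{(\lambda_i,z_i)_{i\in I}\in\prod_{i\in I}\widehat\cW_i\ \Big|\ \sum_{i\in I}w_i=0\Big\}.
\]
The set $I$ fails to be free exactly when $P$ has a nonzero point each of whose blocks is zero or lies in $\ri\widehat\cW_i$. Compute a point of $\ri P$. If all its blocks lie in the relative interiors, a nonempty $I$ is not free. If block $i$ does not, then block $i$ of no point of $P$ does, since an inequality that is tight at a point of $\ri P$ is tight on $P$. In that case $I$ is free if and only if $I\setminus\{i\}$ is, and we repeat with the smaller set.
\end{proof}

Let $r(I)$ be the largest rank of a selection on $I$. A selection on $N$ is \emph{generic} if it has rank $r(I)$ on every $I\subseteq N$. Generic selections are dense, because a minor that is not identically zero on a convex set is nonzero on a relatively open dense subset of it.

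\begin{lemma}
\label{ranktest}
The number $r(I)$ and a selection attaining it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Compute finite sets $P_i\subseteq\cY_i$ with the same affine hulls as the $\cY_i$. Minors are multilinear in the columns, so the largest rank is attained with $y_i\in P_i$. Finding a largest linearly independent set with at most one vector from each $P_i$ is a matroid intersection problem, which is solvable in polynomial time \cite{Edm79}.
\end{proof}

\section{Affine Obstruction}
\label{sec:obs}

Let $\Delta_I$ be the face with vertex set $I$ of the standard simplex in $\RR^N$. For $I\subseteq N$, define
\[
V_I=\operatorname{span}\bigcup_{i\in I}\cY_i,\qquad
X_I=\bigcup\{\Delta_\sigma\mid\sigma\subseteq I\text{ is free}\},\qquad
\bar f(\lambda)=\sum_i\lambda_i\bar y_i.
\]
In Problem \ref{prob}, barycentric coordinates identify $\Delta_I$ with a face of $\cS$, and $\bar f$ is the closed-loop vector field of one trial feedback.

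The map $\bar f$ sends $X_I$ into $V_I\setminus\{0\}$. Put $d=\dim V_I$. We call a nonempty set $I$ \emph{essential} if $d=0$, or if the induced map
\[
\bar f_*:\widetilde H_{d-1}(X_I;\mathbb Z_2)\to\widetilde H_{d-1}(V_I\setminus\{0\};\mathbb Z_2)=\mathbb Z_2
\]
on reduced homology is nonzero. In words, some cycle made of free faces is wrapped around the origin an odd number of times.

\begin{theorem}
\label{obs}
Every essential set is blocked, and every inclusion-minimal blocked set is essential. In particular, Problem \ref{prob} is solvable if and only if no subset of $\{0,\ldots,n\}$ is essential.
\end{theorem}

\begin{proof}
If $d=0$, then $\cY_i=\{0\}$ for $i\in I$, and a nonempty $I$ is both blocked and essential. So let $d\geq1$.

Suppose that $I$ is not blocked. Then some interior selection $y$ defines a map $f(\lambda)=\sum\lambda_iy_i$ from $\Delta_I$ to $V_I\setminus\{0\}$. The selections on the segment from $\bar y$ to $y$ are interior, so their maps do not vanish on $X_I$. Thus $\bar f|_{X_I}$ is homotopic to a map that extends over the contractible set $\Delta_I$, and $I$ is not essential.

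Now let $I$ be a minimal blocked set. We construct a cycle in three steps.

Firstly, we claim that for each nonzero $\xi\in V_I$ there is $i\in I$ with
\begin{equation}
\label{strict}
\xi\cdot y<0\quad\text{for all }y\in\ri\cY_i.
\end{equation}
Suppose not, and let $I'=\{i\in I\mid\xi\in\cK_i\}$. For $i\in I'$, the functional $\xi$ is nonpositive on $\cY_i$ and vanishes at a relative interior point, so it vanishes on $\cY_i$. Since $0\neq\xi\in V_I$, it follows that $I'\neq I$. The cones $\cK_i$ with $i\in I\setminus I'$ are closed and miss $\xi$. By \eqref{cover}, those with $i\in I'$ therefore cover a neighbourhood of $\xi$. They are invariant under translation by $-\xi$, so they cover a neighbourhood of $0$, and hence all of $\RR^q$. Thus $I'$ is blocked, contrary to minimality.

Secondly, we map a sphere into $X_I$. Cut $V_I$ by the hyperplanes defining the cones $\cK_i\cap V_I$, $i\in I$, and by the coordinate hyperplanes of a basis. This partitions $V_I\setminus\{0\}$ into relatively open cones with pointed closures. Choose a vector $\xi_\tau$ in each such cone $\tau$, and an index $i(\tau)$ satisfying \eqref{strict} for $\xi_\tau$. Write $\tau'<\tau$ when $\tau'$ lies in the relative boundary of $\tau$. The simplices
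\[
\co\{\xi_{\tau_0},\ldots,\xi_{\tau_p}\},\qquad\tau_0<\cdots<\tau_p,
\]
form the barycentric subdivision of this partition. Their union $\Sigma$ is a triangulated $(d-1)$-sphere that meets each ray from the origin once.

Since $\xi_\tau\in\cK_{i(\tau)}$, the whole closure of $\tau$ lies in $\cK_{i(\tau)}$. Along a chain we therefore have $\xi_{\tau_l}\in\cK_{i(\tau_j)}$ for $l\leq j$. Let $y$ be an interior selection, let $t_0,\ldots,t_p\geq0$ be not all zero, and let $l$ be the least index with $t_l>0$. Then
\begin{equation}
\label{lex}
\xi_{\tau_l}\cdot\sum_jt_j\,y_{i(\tau_j)}<0,
\end{equation}
because the term $j=l$ is negative and the later terms are nonpositive. Hence $\{i(\tau_0),\ldots,i(\tau_p)\}$ is free. Sending $\xi_\tau$ to the vertex $i(\tau)$ thus defines a simplicial map $\varphi:\Sigma\to X_I$.

Thirdly, we compute the degree of $\gamma=\bar f\circ\varphi$. Let $t_\tau(z)$ be the barycentric coordinates of $z\in\Sigma$, and define the continuous map
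\[
\eta(z)=\sum_\tau t_\tau(z)\,\max\{0,-\xi_\tau\cdot\gamma(z)\}\,\xi_\tau.
\]
By \eqref{lex} at least one coefficient is positive, and so $\eta(z)\cdot\gamma(z)<0$. The segment from $\gamma(z)$ to $-\eta(z)$ therefore avoids $0$. So does the segment from $\eta(z)$ to $z$, since both are nonzero nonnegative combinations of the linearly independent vertices of one simplex. Hence $\gamma$ is homotopic in $V_I\setminus\{0\}$ to $z\mapsto-z$. It follows that $\bar f_*\varphi_*[\Sigma]\neq0$, and $I$ is essential.
\end{proof}

The obstruction can be evaluated by linear programming and linear algebra.

\begin{lemma}
\label{esstest}
Let $d=\dim V_I\geq1$. Whether $I$ is essential can be decided in time polynomial in $L$ and $\binom{|I|}{d}+\binom{|I|}{d-1}$.
\end{lemma}

\begin{proof}
List the free subsets of $I$ of size $d$ by Lemma \ref{freetest}. Gaussian elimination on their boundary matrix gives a basis of the reduced $(d-1)$-cycles of $X_I$ over $\mathbb Z_2$.

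Next, choose $\omega\in V_I$ outside the span of every $d-1$ of the vectors $\bar y_i$, $i\in I$. To do so, try the vectors with coordinates $(1,t,\ldots,t^{d-1})$ in a basis of $V_I$, for $t=1,2,\ldots$; a proper subspace contains at most $d-1$ of them. The direction of $\omega$ is a regular value of the radial projection of $\bar f$. The value of $\bar f_*$ on a cycle is therefore the parity of the number of its simplices $\sigma$ with $\omega\in\cone\{\bar y_i\mid i\in\sigma\}$, where $\cone$ denotes the set of nonnegative combinations. Evaluate this parity on the basis.
\end{proof}

\begin{corollary}
\label{lowdim}
For a family in $\RR^q$, whether $N$ is blocked can be decided in time $L^{O(1+q)}$.
\end{corollary}

\begin{proof}
If $I$ is essential, so is $\{i\in N\mid\cY_i\subseteq V_I\}$, which has the same span and contains the same cycle. Moreover, $V_I$ is spanned by at most $q$ of the sets $\cY_i$. This leaves at most $(|N|+1)^q$ candidates, each with $d\leq q$. Apply Lemma \ref{esstest} and Theorem \ref{obs}.
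\end{proof}

\section{Solvability by Affine Feedback}
\label{cases}

We return to the velocity sets of Problem \ref{prob}, so $N=\{0,\ldots,n\}$ and $q=n$. The two decision procedures below, Theorems \ref{defect} and \ref{exits}, use only that the $\cY_i$ are nonempty polyhedra with $\cY_i\subseteq\cC(v_i)$. They therefore also apply when the $\cW_i$ are replaced by smaller polyhedra. This will be needed for synthesis.

\subsection{Bounded $\nu$}

For $H\subseteq N$, let
\[
J(H)=\{i\in H\mid r(H\setminus\{i\})=r(H)\}.
\]
For any generic selection, $J(H)$ is the set of indices that occur in some linear dependence among the $y_i$, $i\in H$.

\begin{lemma}
\label{cand}
If $I$ is a minimal blocked set, then $\dim V_I=r(I)$ and $I=J(N\setminus D)$ for some $D\subseteq N$ with $|D|\leq\nu$.
\end{lemma}

\begin{proof}
Let $d=\dim V_I$. By Theorem \ref{obs}, $I$ is essential. If $d\geq1$, the parity count in Lemma \ref{esstest} shows that some $d$ of the vectors $\bar y_i$, $i\in I$, are independent. Hence $r(I)=d$, which also holds for $d=0$.

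Every generic selection has a nonnegative dependence on $I$, and this dependence is supported in $J(I)$. Since generic selections are dense, $J(I)$ is blocked. By minimality, $I=J(I)$.

Fix a generic selection. Its space $\Lambda$ of linear dependences has dimension $n+1-r(N)=\nu+1$. The subspace $\Lambda_I$ of dependences supported in $I$ is nonzero. It is thus cut out of $\Lambda$ by at most $\nu$ of the equations $\lambda_j=0$, $j\notin I$. Let $D$ index these equations. The dependences supported in $N\setminus D$ are exactly those in $\Lambda_I$, so $J(N\setminus D)=J(I)=I$.
\end{proof}

\begin{theorem}
\label{defect}
Problem \ref{prob} can be decided in time $L^{O(1+\nu)}$.
\end{theorem}

\begin{proof}
By Theorem \ref{obs} and Lemma \ref{cand}, it suffices to test whether one of the sets $I=J(N\setminus D)$, $|D|\leq\nu$, is essential. There are at most $(n+2)^\nu$ of them, and Lemma \ref{ranktest} computes them. Each satisfies $|I|-\dim V_I\leq|I|-r(I)\leq\nu+1$. The binomial coefficients in Lemma \ref{esstest} are therefore at most $(n+1)^{\nu+2}$.
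\end{proof}

\subsection{$\nu=0$}

Here there is a single candidate, $J=J(N)$, and $r(J)=|J|-1$.

\begin{corollary}
\label{zero}
Let $\nu=0$. Problem \ref{prob} is unsolvable if and only if $0\in\co\{\bar y_j\mid j\in J\}$ and $J\setminus\{i\}$ is free for every $i\in J$.
\end{corollary}

\begin{proof}
If $|J|=1$, the corresponding velocity set is $\{0\}$ and both statements hold. Let $|J|\geq2$.

If the problem is unsolvable, Lemma \ref{cand} shows that $J$ is the minimal blocked set and that $\dim V_J=|J|-1$. The first condition follows because $J$ is blocked. The second follows because $J$ is essential and the only nonzero reduced $(|J|-2)$-cycle in $\Delta_J$ is its whole boundary.

Conversely, under the two conditions the zeros of $\bar f$ in $\aff\Delta_J$ form an affine set that meets $\Delta_J$ but not its relative boundary. This set is thus a single relative interior point. Hence the $\bar y_j$, $j\in J$, are the vertices of a simplex around $0$ in a subspace $V$ of dimension $|J|-1$, and any $|J|-1$ of them form a basis of $V$. Every selection on $J$ is linearly dependent, so varying one vector at a time shows that $\cY_j\subseteq V$ for $j\in J$. Therefore $V_J=V$, the boundary of $\Delta_J$ is mapped with odd degree, and $J$ is essential.
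\end{proof}

For a controllable system whose invariance conditions can be met strictly, this becomes a cone condition. Slightly weaker hypotheses suffice.

\begin{corollary}
\label{conecond}
Suppose that $B\neq0$, $\rank[\,A\ B\,]=n$, and every $\cW_i$ has nonempty interior. Then $\nu=0$ and $J=\{i\mid\cO\not\subseteq\aff\cF_i\}$. Let $\bar u$ be any affine feedback with $\bar u(v_i)\in\operatorname{int}\cW_i$ for all $i$. Problem \ref{prob} is solvable if and only if $\bar u$ solves it or
\[
\cB\subseteq\cone\bigcup_{j\in J\setminus\{i\}}\cY_j\qquad\text{for some }i\in J.
\]
\end{corollary}

\begin{proof}
The admissible pairs $(K,g)$ have nonempty interior, so the ranks $r(I)$ may be computed over all affine feedbacks. Since $\rank[\,A\ B\,]=n$, the matrix $A+BK$ is invertible for a dense set of $K$. For such $K$ the vertex velocities have rank $n$. Their only dependence, up to scale, is given by the barycentric coordinates of the closed-loop equilibrium, which ranges over $\cO$ as $g$ varies. This proves the claims about $\nu$ and $J$.

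Take $\bar y$ to be the vertex velocities of $\bar u$. Every equilibrium in $\cS$ lies in the face with vertex set $J$, so $\bar u$ fails exactly when $0\in\co\{\bar y_j\mid j\in J\}$. By Corollary \ref{zero}, it remains to show that a set $\sigma$ is not free if and only if $\cB\subseteq\cone\bigcup_{j\in\sigma}\cY_j$.

Each $\ri\cY_j$ is open in $\bar y_j+\cB$. So if $\sigma$ is not free, the cone contains a neighbourhood of $0$ in $\cB$, and hence contains $\cB$. Conversely, suppose that the cone contains $\cB$. Take a full-dimensional simplex in $\cB$ with $0$ in its interior, and write its vertices as $b_l=\sum_{j\in\sigma}\lambda_{lj}y_{lj}$ with $\lambda_{lj}\geq0$ and $y_{lj}\in\cY_j$. Replace $y_{lj}$ by $y_{lj}+\varepsilon(\bar y_j-y_{lj})\in\ri\cY_j$. This moves each $b_l$ by $O(\varepsilon)$ within $\cB$, so for small $\varepsilon>0$ their convex hull still contains $0$. Collecting the terms with the same $j$ shows that $\sigma$ is not free.
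\end{proof}

\subsection{Bounded $k$}

We now allow any rank defect, and reduce the problem to a selection problem in $\RR^{k-1}$. Choose coordinates in which $v_0=0$ and $v_i$ is the $i$-th unit vector. Split vectors as $y=(y^R,y^E)$, where $y^R$ has the coordinates in $R$ and $y^E\in\RR^{k-1}$ has the others. The invariance conditions say that $(y_i)_j\geq0$ for $y_i\in\cY_i$ and $j\in R\setminus\{i\}$.

Each such coordinate is either zero on $\cY_i$ or positive on $\ri\cY_i$. In the latter case we draw an edge $i\to j$. This defines a directed graph on $N$ in which no edge enters $E$. A \emph{class} is a strongly connected component contained in $R$.

For a class $C$ and an interior selection $y$, let $Y_C$ be the square matrix whose columns are the $y_i$, $i\in C$, restricted to the coordinates in $C$. It is irreducible and has nonnegative off-diagonal entries. By the Perron--Frobenius theorem \cite{BP94}, its eigenvalue $\mu_C(y)$ of largest real part is real and simple, and has positive left and right eigenvectors. We call $C$
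\begin{itemize}
\item \emph{expanding} if $\mu_C(y)>0$ for some interior selection,
\item \emph{neutral} if $\mu_C(y)=0$ for all interior selections,
\item \emph{contracting} if $\mu_C(y)<0$ for all interior selections.
\end{itemize}

\begin{lemma}
\label{types}
Every class is of one of these three types. Its type is determined by one linear program and one determinant.
\end{lemma}

\begin{proof}
Suppose that $C$ is not expanding and that $\mu_C(y)=0$ for some interior $y$. Let $\xi$ be the positive left eigenvector, extended by zero outside $C$, so that $\xi\cdot y_i=0$ for $i\in C$. If $\xi$ did not vanish on some $\cY_i$ with $i\in C$, we could replace $y_i$ by $y_i'\in\ri\cY_i$ with $\xi\cdot y_i'>0$. The row vector $\xi^TY_C'$ would be nonnegative and nonzero. Multiplying it by the positive right eigenvector of $Y_C'$ would give $\mu_C(y')>0$, a contradiction. So $\xi$ vanishes on all these sets, and the same multiplication shows that $C$ is neutral.

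Next, $C$ is expanding if and only if, in the notation \eqref{hom}, the linear system
\begin{equation}
\label{lp}
(\lambda_i,z_i)\in\widehat\cW_i\quad(i\in C),\qquad\sum_{i\in C}(w_i)_j\geq1\quad(j\in C)
\end{equation}
is feasible. Indeed, if $\mu_C(y)>0$, a large multiple of the right eigenvector gives a solution. Conversely, moving a solution slightly into the relative interiors gives an interior $y$ and $\lambda>0$ with $Y_C\lambda>0$. Multiplication by the left eigenvector yields $\mu_C(y)>0$.

Finally, a class that is not expanding is neutral exactly when $\det\bar Y_C=0$.
\end{proof}

A \emph{source} is a neutral class or a singleton $\{i\}$ with $i\in E$. For a source $s$, let $D_s$ consist of $s$ and all indices reachable from it. We call $s$ \emph{live} if every class in $D_s\setminus s$ is contracting. Let $D$ be the union of the sets $D_s$ over the live sources. Given a selection $y$, a nonzero vector $\lambda\geq0$ is \emph{balanced} if $\sum_i\lambda_iy_i^R=0$.

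\begin{lemma}
\label{balanced}
Let $y$ be an interior selection.
\begin{enumerate}[(i)]
\item If $\mu_C(y)>0$ for every expanding class $C$, then every balanced vector is supported in $D$.
\item If $s$ is live, there is exactly one balanced vector supported in $D_s$, up to scale. It is positive on $D_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be balanced. If $j\in R$ and $\lambda_j=0$, all terms of $\sum_i\lambda_i(y_i)_j=0$ are nonnegative and hence zero. So no edge leaves the support of $\lambda$.

(i) Let $C$ be a class in the support. The equations indexed by $C$ read $Y_C\lambda_C+c=0$, where $c\geq0$. Moreover, $c\neq0$ exactly when an edge enters $C$ from the rest of the support. Multiplying by the left eigenvector gives $\mu_C(y)<0$ when there is such an edge, and $\mu_C(y)=0$ otherwise. By the hypothesis and Lemma \ref{types}, $C$ is contracting in the first case and neutral in the second. Following edges backwards between components, we see that every index in the support is reachable from a source in the support. Every other class reachable from that source has an entering edge from the support, so the source is live.

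(ii) Put $Q=D_s\setminus s$. There is no edge from $Q$ to $s$, and none leaves $D_s$. If $s$ is a neutral class, the equations indexed by $s$ say that $\lambda_s$ is a multiple of the positive right eigenvector. If $s\subseteq E$, then $\lambda_s$ is an arbitrary scalar. The remaining equations read $Y_Q\lambda_Q+c=0$, where $c\geq0$ depends linearly on $\lambda_s$. The matrix $Y_Q$ has nonnegative off-diagonal entries. It is Hurwitz, being block triangular with contracting diagonal blocks. Hence $-Y_Q^{-1}\geq0$ \cite{BP94}, which gives existence and uniqueness. Positivity follows because no edge leaves the support.
\end{proof}

For each live source, define the polyhedral cone
\begin{equation}
\label{Z}
\cZ_s=\Big\{\sum_{i\in D_s}w_i^E\ \Big|\ (\lambda_i,z_i)\in\widehat\cW_i,\ \sum_{i\in D_s}w_i^R=0\Big\}\subseteq\RR^{k-1}.
\end{equation}
The sets $D_s$ may overlap, while a feedback assigns only one velocity to each vertex. The next theorem shows that the sources can nevertheless be treated independently.

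\begin{theorem}
\label{exits}
Problem \ref{prob} is solvable if and only if the family $(\cZ_s)$, indexed by the live sources, is not blocked. This can be decided in time $L^{O(k)}$.
\end{theorem}

\begin{proof}
Suppose that the problem is solvable. Take an interior selection $y$ with a flow vector $\xi=(\xi^R,\theta)$. For a live source $s$, let $\lambda$ be the vector of Lemma \ref{balanced}(ii). Then $\zeta_s=\sum\lambda_iy_i^E$ lies in $\cZ_s$, and $\theta\cdot\zeta_s=\sum\lambda_i\,\xi\cdot y_i>0$. Hence $(\cZ_s)$ is not blocked.

Conversely, suppose that $\theta\cdot\zeta_s>0$ for some $\theta\in\RR^{k-1}$ and some $\zeta_s\in\cZ_s$, for all live $s$. Fix $s$. Applied to $\bar y$, Lemma \ref{balanced}(ii) gives a solution of the constraints in \eqref{Z} with every block in $\ri\widehat\cW_i$. Add a small multiple of it to a solution representing $\zeta_s$. We obtain an interior selection $y^s$ on $D_s$ whose balanced vector $\lambda$ satisfies
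\begin{equation}
\label{pos}
\sum_{i\in D_s}\lambda_i\,\theta\cdot(y_i^s)^E>0.
\end{equation}
By the theorem of the alternative for strict inequalities \cite{Sch86}, there is a vector $\xi^s$ with
\[
(\xi^s)^E=\theta,\qquad\xi^s\cdot y_i^s>0\quad(i\in D_s)
\]
if and only if \eqref{pos} holds for every balanced vector on $D_s$. That vector is unique up to scale, so $\xi^s$ exists.

We combine these vectors by taking maxima. Set $\xi^E=\theta$,
\[
\xi_j=\max\{\xi_j^s\mid s\text{ live},\ j\in D_s\}\quad\text{for }j\in R\cap D,
\]
and $\xi_j=0$ for $j\in R\setminus D$. For $i\in R\cap D$, let $s$ be a source attaining the maximum that defines $\xi_i$. For $i\in E\cap D$, let $s=\{i\}$; this source is live, since $i\in D$ and no edge enters $i$. In both cases put $y_i=y_i^s$. Then
\[
\xi\cdot y_i=\xi^s\cdot y_i+\sum_{j\in(R\cap D_s)\setminus\{i\}}(\xi_j-\xi_j^s)(y_i)_j>0,
\]
because each term of the sum is nonnegative. So $\xi$ is a flow vector for an interior selection on $D$.

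The set $D$ meets no expanding class. We can therefore extend $y$ to an interior selection on $N$ with $\mu_C(y)>0$ for all expanding classes. An equilibrium in $\cS$ would give a balanced $\lambda$ with $\sum\lambda_iy_i=0$. By Lemma \ref{balanced}(i), $\lambda$ would be supported in $D$, where $\xi\cdot y_i>0$. This is impossible, so the problem is solvable.

The graph, the types and the descriptions \eqref{Z} are computable in polynomial time. The time bound follows from Corollary \ref{lowdim} with $q=k-1$.
\end{proof}

\subsection{$k=1$}

With one exit facet, only the graph and the types of its classes are needed.

\begin{corollary}
\label{one}
Let $\cF_0$ be the only exit facet. Problem \ref{prob} is solvable if and only if an expanding class can be reached from the index $0$ and from every neutral class.
\end{corollary}

\begin{proof}
Each $\cZ_s$ is $\{0\}$, so by Theorem \ref{exits} the problem is solvable exactly when no source is live. A live source reaches no expanding class. Conversely, suppose that a source $s$ reaches no expanding class. Among the sources in $D_s$, choose one that reaches no other source. It is live.
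\end{proof}

\begin{remark}
\label{example}
The affine obstruction of \cite{OB15} can be absent from an unsolvable instance. Take the standard simplex in $\RR^4$, with $k=1$, $\cU=\RR$ and $B=(1,1,-1,-1)^T$. Let the vectors $Av_i+a$, $i=0,\ldots,4$, be
\[
(1,1,1,1),\quad(-1,0,0,2),\quad(0,-1,2,0),\quad(0,0,-1,0),\quad(0,0,0,-1).
\]
Then $\cO_\cS$ is the segment from $(0,0,\frac25,\frac25)$ to $(\frac14,\frac14,\frac14,\frac14)$. The only restricted facets it meets are $\cF_1$ and $\cF_2$, and $B$ points inward at both. The constant map $B$ thus shows that there is neither an affine nor a topological obstruction on $\cO_\cS$. However, the invariance conditions force $u=0$ at $v_1,\ldots,v_4$. All classes are contracting singletons, so by Corollary \ref{one} no affine feedback solves the RCP.
\end{remark}

\subsection{Unbounded $k$ and $\nu$}

\begin{lemma}
\label{size}
A solvable instance of Problem \ref{prob} has a solution and a flow vector of size polynomial in $L$. In particular, the problem is in NP.
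\end{lemma}

\begin{proof}
Let $\xi$ be a flow vector of some solution. For each $i$, either a generating point $p$ of $\cW_i$ satisfies $\xi\cdot(Av_i+Bp+a)>0$, or a generating ray $b$ satisfies $\xi\cdot Bb>0$. Pick one such inequality for each $i$. The resulting system has a solution $\xi'$ of polynomial size. In the first case take $u(v_i)=p$. In the second take $u(v_i)=p+tb$, with any generating point $p$ and a sufficiently large $t$ of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $\kappa\geq1$ edges \cite{GJS76}. The link between cuts and the matrix norm below is standard; see \cite{Rohn00}. Let the graph have $d$ vertices, $m\geq1$ edges and oriented incidence matrix $M\in\RR^{d\times m}$. The number
\[
\max_{\|u\|_\infty\leq1}\|Mu\|_1=\max_{\xi\in\{\pm1\}^d}\|M^T\xi\|_1
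\]
is twice the size of a largest cut. It exceeds $\rho=2\kappa-1$ exactly when the required cut exists.

Let $\cS$ have $2d+4m$ barycentric coordinates: $p_l^+,p_l^-$ for $1\leq l\leq d$, and $s_{e,c}$ for $1\leq e\leq m$, $1\leq c\leq4$. The facets $s_{e,c}=0$ are restricted, and the others are exit facets. With $(\epsilon_1,\ldots,\epsilon_4)=(1,1,-1,-1)$ and $u\in\RR^m$, set
\begin{align*}
\dot s_{e,c}&=1+\epsilon_cu_e-8m\,s_{e,c},\\
\dot p_l^\pm&=\pm\big((Mu)_l-2\rho(p_l^+-p_l^-)\big)-\frac1{2d}\sum_{e,c}\dot s_{e,c}.
\end{align*}
The derivatives sum to zero, so this is a system of the form \eqref{syst} on $\aff\cS$. Each sign occurs twice, and only one coordinate is nonzero at a vertex. Hence $\cW_i=[-1,1]^m$ for every $i$.

An input $u$ makes a point an equilibrium exactly when
\[
s_{e,c}=\frac{1+\epsilon_cu_e}{8m}\quad\text{for all }e,c,\qquad Mu=2\rho(p^+-p^-).
\]
At such a point the $s_{e,c}$ sum to $\frac12$, and so do the $p_l^\pm$. If the point is in $\cS$, this forces $\|Mu\|_1\leq\rho$. Thus, if the cut exists, some constant feedback $u\in[-1,1]^m$ has no equilibrium in $\cS$ and solves the problem.

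If the cut does not exist, define $x(u)\in\cS$ for $u\in[-1,1]^m$ by the above values of $s_{e,c}$ and by
\[
p_l^\pm=\frac{\max\{0,\pm(Mu)_l\}}{2\rho}+\frac1{4d}\Big(1-\frac{\|Mu\|_1}{\rho}\Big).
\]
This point is an equilibrium for the input $u$, and it depends continuously on $u$. Any admissible affine feedback maps $\cS$ into $[-1,1]^m$. By Brouwer's theorem, its composition with $x(\cdot)$ has a fixed point in $\cS$, which is a closed-loop equilibrium. So the problem is unsolvable. Membership in NP is Lemma \ref{size}.
\end{proof}

\subsection{Construction of the Feedback}

It remains to turn the decision procedures into a synthesis procedure. We fix the vertex inputs one constraint at a time, after a perturbation that keeps $\nu$ from growing.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Compute $\nu$ by Lemma \ref{ranktest}. Decide the problem by Theorem \ref{defect} if $\nu\leq k$, and by Theorem \ref{exits} otherwise. Suppose that it is solvable.

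By Lemma \ref{size}, we may intersect all $\cW_i$ with a box of polynomial bit size without changing solvability, their affine hulls, or $\nu$. The $\cW_i$ are now polytopes. Whenever a family of polytopes admits a solution, it admits one made of vertices: keep the flow vector $\xi$ and maximize $\xi\cdot Bu$ over each polytope.

By Lemma \ref{ranktest}, compute inputs $c_i\in\cW_i$ whose velocities have a nonzero minor of order $n-\nu$. Put
\[
\cW_i^t=(1-t)\cW_i+tc_i\subseteq\cW_i,\qquad0<t<1.
\]
For any choice of vertices $u_i$ of the $\cW_i$, evaluate the same minor at the inputs $(1-t)u_i+tc_i$. The result is a polynomial in $t$ with coefficients of polynomial size, and it is nonzero at $t=1$. By Cauchy's root bound, there is a polynomial $P$, independent of the choice of vertices, such that it has no root in $(0,2^{-P(L)}]$. A solution made of vertices has a flow vector of polynomial size. After enlarging $P$, it therefore remains a solution when perturbed in this way.

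Fix $t=2^{-P(L)}$. The family $(\cW_i^t)$ admits a solution, and every family of nonempty faces of the $\cW_i^t$ has rank defect $\nu$.

Now go once through the defining inequalities of all the $\cW_i^t$. Turn an inequality into an equality if the resulting polytopes are nonempty and still admit a solution, and leave it unchanged otherwise. There are polynomially many tests, and each takes time $L^{O(1+\min\{k,\nu\})}$.

The final family has a solution made of vertices. Any inequality that is tight at this solution was made an equality at its turn, since the polytopes at that time contained the final ones. Hence each final polytope is a single point $u_i$. By Lemma \ref{flow}, the affine feedback with $u(v_i)=u_i$ solves Problem \ref{prob}.
\end{proof}

\end{document}
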